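# THE SHARP THRESHOLD FOR MODERATED VORONOI TESSELLATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mu$ be a Radon probability measure on $\mathbb R^d$, and let $M_\mu(\epsilon)$ be the least threshold that can be used in Fremlin's condition of moderated Voronoi tessellations. Bass showed that it is finite for the normalized Hausdorff measure on a self-similar set with the open set condition. For these measures we prove that $M_\mu(\epsilon)/\ln(1/\epsilon)$ converges, as $\epsilon\to0$, to a constant $\kappa$ given by a geometric variational formula. If the set has dimension $s$ and affinely spans $\mathbb R^d$, then $2^{-s}\le\kappa\le1$, and $\kappa=2^{-s}$ exactly when $s=d$. The value $2^{-d}$ is isolated: if $s<d$, then $\kappa\ge2^{-d}+c_d$, where $c_d>0$ depends only on $d$. For an arbitrary non-atomic $\mu$, the ratio is asymptotically between $2^{-d}$ and $1$, and both values are attained.

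*Key words:* Voronoi tessellations, self-similar measures, Mycielski-regular measures

## 1 Introduction

Let $\mu$ be a Radon probability measure on $\mathbb R^d$, and let $x_0,x_1,\dots$ be chosen independently according to $\mu$. Given a measurable function $f$, let $f_n(x)$ be its value at the first of $x_0,\dots,x_{n-1}$ that is nearest to $x$. Mycielski [11] asked whether $f_n\to f$ in measure for almost every sequence. Fremlin [5] calls $\mu$ *Mycielski-regular* when this holds for every $f$.

Fremlin also found a sufficient condition, that $\mu$ have *moderated Voronoi tessellations*. Roughly, for each $\epsilon>0$ there must be a threshold $M$ such that the tiles of measure at least $M/n$ carry less than $\epsilon$ of the mass. He verified this for Lebesgue measure on the cube. Bass [1] verified it for Hausdorff measure on self-similar sets. His threshold is of order $\ln(1/\epsilon)$, with a factor that depends on the similitudes and is exponentially large in $d$.

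We determine how far this threshold can be lowered. Write $M_\mu(\epsilon)$ for its infimum. For Bass's measures, Theorem 3.1 gives
$$M_\mu(\epsilon)=(\kappa+o(1))\ln(1/\epsilon).$$
Here $\kappa$ is the supremum of the ratio between the measure of a set and the measure of the region that must be left empty for the set to lie in one tile.

The constant $\kappa$ distinguishes fractals from flat sets. In Theorem 3.3 we show that $\kappa\ge2^{-s}$ in dimension $s$, with equality only when $\mu$ is normalized Lebesgue measure on a subset of an $s$-plane. In Theorem 3.4 we show that self-similar measures of dimension $s<d$ stay a definite distance above $2^{-d}$, however close $s$ is to $d$. On the line the only values are $1/2$ and $1$. Finally, Theorem 4.1 shows that no non-atomic measure on $\mathbb R^d$, self-similar or not, has a smaller constant than Lebesgue measure.

The closest earlier results concern flat measures. For the homogeneous Poisson process, the volume of the typical Voronoi cell has an exponential tail of rate $2^d$, and large cells are nearly round; see Hug, Reitzner and Schneider [7] and Hug and Schneider [8]. The empty region attached to a cell was studied by Zuyev [16]. For measures with a density, Devroye, Györfi, Lugosi and Walk [3] showed that $n$ times the measure of a tile has a universal limit law, whose $k$th moment lies between $2^{-dk}k!$ and $k!$. These results do not cover singular measures. Theorem 3.3 is in the spirit of Marstrand's density theorem (see [10]), although its proof does not use that theorem.

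We also need an upper bound valid for all measures. It comes from two known ideas, the cones of Stone [14] and the deletion of one sample point as in Devroye and Wagner [4]. As a by-product it answers Mycielski's question affirmatively on $\mathbb R^d$.

## 2 Foundations

We write $B(x,r)$ and $\bar B(x,r)$ for open and closed Euclidean balls. The measure $\lambda=\mu^{\mathbb N}$ governs the sample, and $\mathbb E$ is the corresponding expectation. The letters $c,C$ denote positive constants that may change from line to line.

For $i<n$, the tile $V_i$ consists of the $x$ for which $i$ is the least index minimizing $|x-x_j|$ over $j<n$. The punctured tile is $V_i'=V_i\setminus\{x_i\}$. Let $H_n(M)$ be the union of the punctured tiles of measure at least $M/n$.

**Definition 2.1.** *For $\epsilon>0$, put*
$$M_\mu(\epsilon)=\inf\Big\{M\ge0:\ \sum_n\lambda\{\mu H_n(M)\ge\epsilon\}<\infty\Big\}.$$
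*The measure $\mu$ has moderated Voronoi tessellations if $M_\mu(\epsilon)<\infty$ for every $\epsilon>0$.*

The sum decreases as $M$ increases. Fremlin's theorem ([5]; see [1, Theorem 2.5]) says that a topological probability measure on a separable metric space with moderated Voronoi tessellations is Mycielski-regular.

### 2.1 Conditions for Upper and Lower Bounds

For $z\in\mathbb R^d$ and $n\ge2$, put
$$V(z)=\{x:|x-z|\le|x-x_j|\text{ for }1\le j<n\},\qquad W_n(z)=n\,\mu(V(z)\setminus\{z\}).$$
The set $V(z)$ is closed and convex. We abbreviate $W_n(x_0)$ to $W_n$.

**Lemma 2.2.** *There are $\gamma$ and $C$, depending only on $d$, such that for all $\mu$, $z$, $n\ge2$ and $t\ge0$,*
$$\lambda\{W_n(z)>t\}\le C(1+t)^{\gamma-1}e^{-t}.$$

PROOF. Take $z=0$. Partition $\mathbb R^d\setminus\{0\}$ into Borel cones $\Gamma_1,\dots,\Gamma_\gamma$, within each of which all angles are less than $\pi/3$. If $x,y\in\Gamma_k$ and $|y|\le|x|$, then $|x-y|<|x|$. So the points of $V(0)\cap\Gamma_k$ have smaller norm than every one of $x_1,\dots,x_{n-1}$ that lies in $\Gamma_k$.

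For an integer $p\ge0$, let $T_{k,p}$ be the smallest set $\Gamma_k\cap\bar B(0,r)$ of measure at least $p/n$, when there is one. If $p=0$ or $p<n\mu(V(0)\cap\Gamma_k)$, then $T_{k,p}$ exists and contains none of $x_1,\dots,x_{n-1}$.

Thus, if $W_n(0)>t\ge\gamma$, there are integers $p_k\ge0$ with sum $p=\lceil t\rceil-\gamma$ such that these points miss $\bigcup_kT_{k,p_k}$. There are at most $(p+1)^{\gamma-1}$ choices of the $p_k$. For each, the probability is at most $(1-p/n)^{n-1}\le e^{1-p}$. □

**Lemma 2.3.** *If $M\ge1$ and $M\limsup_n\mathbb E(W_n-M+1)_+<\epsilon$, then $M_\mu(\epsilon)\le M$.*

PROOF. Let $\psi(v)=(v-(M-1)/n)_+$ and $Z=\sum_{i<n}\psi(\mu V_i')$. Since $v\le M\psi(v)$ for $v\ge M/n$, we have $\mu H_n(M)\le MZ$. Also $\mathbb EZ\le\mathbb E(W_n-M+1)_+$.

Let $Z_i$ be the corresponding sum, with the same $\psi$, after $x_i$ is deleted. The deletion removes $V_i'$, and the other punctured tiles gain disjoint parts of $V_i'\cup\{x_i\}$. They do not gain $x_i$ if it is repeated in the sample. Hence
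$$|Z-Z_i|\le\mu V_i'+\mu\{x_i\}\,\mathbf 1\{x_i\text{ is not repeated}\}.$$
Lemma 2.2 and the bound $p^4(1-p)^{n-1}\le Cn^{-4}$ give $\mathbb E|Z-Z_i|^4\le Cn^{-4}$.

Reveal the sample points in order, and let $D_i$ be the martingale differences of $Z$. Since $Z_i$ does not depend on $x_i$, conditional Jensen gives $\mathbb ED_i^4\le16\,\mathbb E|Z-Z_i|^4$. By Burkholder's inequality [2],
$$\mathbb E|Z-\mathbb EZ|^4\le C\,\mathbb E\Big(\sum_iD_i^2\Big)^2\le Cn^{-2}.$$
For large $n$, $M\,\mathbb EZ$ is below $\epsilon$ by a fixed amount. Therefore $\lambda\{\mu H_n(M)\ge\epsilon\}=O(n^{-2})$. □

**Definition 2.4.** *The flower of a set $S$ about a point $z$ is*
$$F(S,z)=\bigcup_{x\in S}\bar B(x,|x-z|).$$
*We say that $z$ is $(u,A)$-good if there are Borel sets $S$ and $F\supseteq F(S,z)$ with $\mu S\ge u$ and $\mu F\le Au$.*

The flower contains $S$, and it is compact when $S$ is.

**Lemma 2.5.** *Let $\mu$ be non-atomic and let $A,c>0$. Suppose that for arbitrarily small $u>0$ there is a Borel set of $(u,A)$-good points of measure at least $c$. Then $M_\mu(\epsilon)\ge A^{-1}\ln(c/\epsilon)$ whenever the right side exceeds $1$.*

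PROOF. Let $M=A^{-1}\ln(c/\epsilon)>1$ and $n=\lceil M/u\rceil$. If $x_i$ is good and the other sample points miss its set $F$, then its set $S$ lies in $V_i$. In that case $\mu V_i'\ge u\ge M/n$. Summing over $i$, we get
$$\mathbb E\,\mu H_n(M)\ge Mc(1-Au)^{M/u}.$$
As $u\to0$, the right side tends to $M\epsilon>\epsilon$. Since $\lambda\{\mu H_n(M)\ge\epsilon\}\ge\mathbb E\,\mu H_n(M)-\epsilon$, the terms of the series in Definition 2.1 do not tend to zero. □

### 2.2 Self-Similar Measures and Convex Boundaries

Let $\phi_1,\dots,\phi_l$, with $l\ge2$, be contracting similitudes with ratios $r_i$ and invariant compact set $K$. Assume the open set condition: there is a bounded nonempty open set $O$ whose images $\phi_i(O)$ are disjoint subsets of $O$. By Schief's theorem [13], $O$ can be chosen to meet $K$, and we fix such a choice.

Define $s$ by $\sum r_i^s=1$, and let $\mu$ be normalized $s$-dimensional Hausdorff measure on $K$. In what follows, *self-similar measure* always means a measure of this kind. By Hutchinson [9], $\mu=\sum r_i^s\,\mu\circ\phi_i^{-1}$, and
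$$cr^s\le\mu B(x,r)\le Cr^s\qquad(x\in K,\ 0<r\le2\operatorname{diam}K).\tag{1}$$
The upper bound holds for all $r>0$.

For a word $w$, let $\phi_w$ be the composed map, $r_w$ its ratio, and $K_w=\phi_w(K)$ the corresponding cylinder. Put $r_*=\min r_i$. For $0<r<1$, let $\Lambda(r)$ consist of the words at which the ratio first drops to $r$ or below. Then $r_*r<r_w\le r$ for $w\in\Lambda(r)$, the sets $\phi_w(O)$ are disjoint, and
$$\mu=\sum_{w\in\Lambda(r)}r_w^s\,\mu\circ\phi_w^{-1}.\tag{2}$$

We shall also use
$$\mu O=1,\qquad \mu(\phi_wE)=r_w^s\,\mu E\quad\text{for Borel }E\subseteq O.\tag{3}$$
For the first assertion, some cylinder $K_v$ lies in $O$, hence so does every $K_{wv}$, and almost every address contains the word $v$. For the second, $K\subseteq\bar O$, so $\phi_w(O)$ misses every other cylinder of the same generation.

The similitudes preserve the affine hull of $K$, and restricting to that hull does not change the measure of any tile. We therefore assume, through the end of Section 3, that **$K$ affinely spans $\mathbb R^d$**.

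**Lemma 2.6.** *For every $\omega>0$ there is $\eta>0$ with the following property. If $z\in K$, $0<r<1$, and $P\subseteq\bar B(z,r)$ is nonempty, compact and convex, then*
$$\mu\{x:\operatorname{dist}(x,\partial P)\le\eta r\}\le\omega r^s.$$

PROOF. We first show that $K$ meets the interior of its convex hull $Q$. Suppose it does not. Cover the unit sphere by finitely many closed sets $D_i$ of diameter at most $\delta$. The points of $K$ at which $Q$ has an outer unit normal in $D_i$ form a closed set, and these sets cover $K$. By Baire's theorem one of them contains a cylinder $K_w$. For $e$ in the corresponding $D_i$,
$$\langle e,y-x\rangle\le\delta|y-x|\qquad(x,y\in K_w).$$
So $K$ lies in a slab of width $\delta\operatorname{diam}K$. For small $\delta$ this is impossible, as $Q$ has interior.

Choose $p\in K$ and $a>0$ with $\bar B(p,4a)\subseteq Q$. For every nonempty compact convex $P$, some point of $K$ is at distance at least $2a$ from $\partial P$. Indeed, this is clear unless $K\subseteq P+\bar B(0,2a)$. In that case $\bar B(p,4a)\subseteq P+\bar B(0,2a)$, and comparing support functions gives $\bar B(p,2a)\subseteq P$.

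Let $g(\eta)$ be the supremum of $\mu\{\operatorname{dist}(\cdot,\partial P)\le\eta\}$ over all such $P$. Fix $k$ so that the cylinders of generation $k$ have diameter less than $a$. For each $P$, one of them misses the closed $a$-neighborhood of $\partial P$. By self-similarity,
$$g(\eta)\le(1-r_*^{ks})\,g(\eta/r_*^k)\qquad(\eta\le a).$$
Hence $g(\eta)\to0$ as $\eta\to0$.

Now let $P\subseteq\bar B(z,r)$ and $\eta\le1$, and apply (2). Only cylinders meeting $\bar B(z,2r)$ contribute. They lie in $\bar B(z,Cr)$, so their weights $r_w^s$ have sum at most $Cr^s$. The measure in the statement is therefore at most $Cg(\eta/r_*)r^s$. □

## 3 Self-Similar Measures and the Sharp Threshold

In this section $\mu$, $K$, $O$ and $s$ are as in Section 2.2. Define
$$\kappa=\sup\Big\{\frac{\mu S}{\mu F(S,z)}:\ z\in K,\ S\text{ compact},\ \mu S>0,\ F(S,z)\subseteq O\Big\}.\tag{4}$$
Clearly $0<\kappa\le1$.

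**Theorem 3.1.** *We have*
$$\lim_{\epsilon\to0}\frac{M_\mu(\epsilon)}{\ln(1/\epsilon)}=\kappa.$$
*In particular, $\kappa$ does not depend on the choice of $O$.*

PROOF. We begin with the lower bound. Let $A>1/\kappa$, and choose $S,z$ as in (4) with $\mu F(S,z)<A\mu S$. For small $\eta>0$, the closed $\eta$-neighborhood $F'$ of $F(S,z)$ lies in $O$, and
$$b=A\,\mu S/\mu F'>1.$$
The ball $G=B(z,\eta)$ lies in $O$ and has positive measure. Moreover, $F(S,z')\subseteq F'$ for every $z'\in G$.

For $w\in\Lambda(r)$, the numbers $r_w^s$ lie in $[(r_*r)^s,r^s]$. Cover this interval by $J$ intervals $[a,ba]$ with $a\le r^s$, where $J$ does not depend on $r$. For one of them, the words with $r_w^s\in[a,ba]$ have total weight at least $1/J$.

Put $u=a\,\mu S$. For these words, (3) gives $\mu(\phi_wS)\ge u$ and $\mu(\phi_wF')\le Au$. So the disjoint sets $\phi_wG$ consist of $(u,A)$-good points, and their total measure is at least $\mu G/J$. Let $r\to0$ and apply Lemma 2.5. The lower limit of the ratio is at least $1/A$, and hence at least $\kappa$.

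For the upper bound, fix $\kappa'>\kappa$.

**Claim 3.2.** *There is $C$ such that, for all $z\in K\cap O$ and $t\ge1$,*
$$\limsup_n\lambda\{W_n(z)>t\}\le Ce^{-t/\kappa'}.$$

PROOF. Let $T=K\cap V(z)$ and $R=\max_{x\in T}|x-z|$. For each integer power $r$ of $2$, let $E_r$ be the event $r/2<R\le r$. Here "sample points" means $x_1,\dots,x_{n-1}$.

On $E_r$, a point $x\in T$ farthest from $z$ has no sample point in $B(x,r/2)$. Fix an $r/4$-net of $K\cap\bar B(z,r)$, chosen from this set and of bounded cardinality. One of the open balls of radius $r/4$ about its points is then empty. By (1),
$$\lambda E_r\le Ce^{-c_1nr^s}.$$
Put $L=1/(c_1\kappa)$. Summing over $r$, we find that the events $E_r$ with $nr^s\ge Lt$ have total probability at most $Ce^{-t/\kappa}$.

On $E_r\cap\{W_n(z)>t\}$ we have $nr^s\ge ct$, again by (1). It remains to treat the $r$ with $ct\le nr^s<Lt$. Their number is bounded independently of $n$ and $t$. For large $n$, they all satisfy $r<1$ and $\bar B(z,2r)\subseteq O$.

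Choose $\omega>0$ with $(1-\omega L)/\kappa\ge1/\kappa'$, and take $\eta$ from Lemma 2.6. Fix a grid of closed cubes of diameter $\eta r$. Let $P$ be the convex hull of $T$, and let $S$ be the union of the cubes contained in the interior of $P$. On $E_r\cap\{W_n(z)>t\}$,
$$n\mu S\ge n\mu T-\omega nr^s\ge(1-\omega L)t.$$
Since $F(S,z)\subseteq\bar B(z,2r)\subseteq O$, the definition (4) gives $n\mu F(S,z)\ge t/\kappa'$.

If $y\ne z$ is a sample point, then $x\mapsto|x-y|^2-|x-z|^2$ is a nonconstant affine function that is nonnegative on $P$. It is therefore positive on $S$. So $F(S,z)\setminus\{z\}$ contains no sample point.

The set $S$ belongs to a nonrandom family whose cardinality is bounded in terms of $\eta$ and $d$. For each member with $n\mu F(S,z)\ge t/\kappa'$, the probability that $F(S,z)\setminus\{z\}$ is missed is at most $\exp(-(n-1)t/(n\kappa'))$. The claim follows. □

Integrate the claim over $z$ and over $t\ge M-1$. By Lemma 2.2 we may apply the reverse Fatou lemma, and $\mu(K\cap O)=1$ by (3). For $M\ge2$ we obtain
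$$\limsup_n\mathbb E(W_n-M+1)_+\le Ce^{-M/\kappa'}.$$
If $\kappa''>\kappa'$ and $\epsilon$ is small, Lemma 2.3 applies with $M=\kappa''\ln(1/\epsilon)$. Letting $\kappa''$ and $\kappa'$ decrease to $\kappa$ completes the proof. □

We next ask how small $\kappa$ can be. If $z\in K$ and $\bar B(z,2r)\subseteq O$, then (4) gives
$$\mu\bar B(z,2r)\ \ge\ \mu F(K\cap\bar B(z,r),z)\ \ge\ \kappa^{-1}\mu\bar B(z,r).\tag{5}$$

**Theorem 3.3.** *We have $\kappa\ge2^{-s}$. Equality holds if and only if $s=d$, that is, if and only if $\mu$ is normalized Lebesgue measure on $K$.*

PROOF. Suppose that $\kappa\le2^{-s}$. Let $z\in K\cap O$ be the fixed point of some $\phi_w$. Such points are dense in $K\cap O$. Put
$$\Delta=\operatorname{dist}(z,\mathbb R^d\setminus O),\qquad\theta(r)=r^{-s}\mu\bar B(z,r).$$
By (3), $\theta(r_wr)=\theta(r)$ for $r<\Delta$. Hence $\theta(2r)$ and $\theta(r)$ have the same integral, with respect to $dr/r$, over every period in $(0,\Delta/2)$. But (5) gives
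$$\theta(2r)\ge(2^s\kappa)^{-1}\theta(r)\ge\theta(r)>0.$$
It follows that $\kappa=2^{-s}$, and that equality holds throughout (5) for almost every $r<\Delta/2$. This proves the first assertion.

For such an $r$, the closed set $F(K\cap\bar B(z,r),z)$ has full measure in $B(z,2r)$, so it contains $K\cap B(z,2r)$. Let $y\in K$ with $|y-z|<\Delta$, and let $r$ decrease to $|y-z|/2$ through these values. We obtain points $y_r\in K$ with
$$|y-y_r|\le|y_r-z|\le r.$$
They converge to $(y+z)/2$, which therefore belongs to $K$.

By density, $(y+z)/2\in K$ for all $z\in K\cap O$ and $y\in K$ with $|y-z|<\operatorname{dist}(z,\mathbb R^d\setminus O)$. Choose $z_0\in K$ and $b>0$ with $B(z_0,4b)\subseteq O$. The compact set $K\cap\bar B(z_0,b)$ is closed under midpoints, so it is convex. It contains a cylinder, and every cylinder spans $\mathbb R^d$. Thus $K$ has interior and $s=d$.

Conversely, let $s=d$. The sets $\phi_i(O)$ fill $O$ up to a Lebesgue null set. So $\bar O=\bigcup\phi_i(\bar O)$, and hence $\bar O=K$. On $O$, then, $\mu$ is a multiple of Lebesgue measure. Since $F(S,z)\supseteq\{2x-z:x\in S\}$, every ratio in (4) is at most $2^{-d}$. □

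One might expect $\kappa$ to approach $2^{-d}$ for carpets with very small holes, whose dimension is close to $d$. It does not.

**Theorem 3.4.** *There is $c_d>0$, depending only on $d$, such that $\kappa\ge2^{-d}+c_d$ whenever $s<d$. If $d=1$ and $s<1$, then $\kappa=1$.*

PROOF. Let $s<d$, so that $K$ has empty interior. Take $y\notin K$ very close to a point of $K\cap O$, and let $p$ be a point of $K$ nearest to $y$. Then $p\in O$, and $p$ lies on the boundary of an open ball that misses $K$.

By (1), the number $\Theta=\limsup_{r\to0}r^{-s}\mu\bar B(p,r)$ is positive and finite. Take radii $\rho_i\to0$ realizing it, and let $\nu$ be a vague subsequential limit of the measures
$$E\mapsto\Theta^{-1}\rho_i^{-s}\mu(p+\rho_iE).$$
After an orthogonal change of coordinates, $\nu$ has the following properties, with $A=1/\kappa$:

1. $\nu\bar B(0,1)\ge1$, and $\nu B(0,t)\le t^s$ for all $t>0$.
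2. $\nu$ is carried by the half-space on which the last coordinate is nonnegative.
3. $\nu\bar B(z,2t)\ge A\,\nu\bar B(z,t)$ for all $z\in\operatorname{supp}\nu$ and $t>0$.

The third property comes from (5). An inequality of this kind passes to vague limits: approximate $z$ by points of the supports, apply the inequality with radii slightly larger than $t$, and let the radii decrease to $t$.

Suppose no $c_d$ exists. By Theorem 3.3, there is then a sequence of self-similar measures with $s_j<d$, $\kappa_j\to2^{-d}$ and $s_j\to d$. A vague subsequential limit $\nu$ of the associated measures $\nu_j$ has the three properties with $s=d$ and $A=2^d$. For $z\in\operatorname{supp}\nu$ and $t>0$,
$$\nu\bar B(z,t)\le2^{-kd}\nu\bar B(z,2^kt)\le2^{-kd}(2^kt+|z|+1)^d\longrightarrow t^d\qquad(k\to\infty).$$
By the differentiation theorem for Radon measures [10, Chapter 2], $\nu$ is at most Lebesgue measure divided by the volume of the unit ball. The second property now gives $\nu\bar B(0,1)\le1/2$, contradicting the first.

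If $d=1$ and $s<1$, there is a gap $(b,b')$ of $K$ with $b\in K\cap O$. Since $b$ is not isolated in $K$, there are points $z\in K$ arbitrarily close to $b$ with $z<b$ and $\mu[z,b]>0$. For $S=[z,b]$ we have $F(S,z)=[z,2b-z]$. When $z$ is close to $b$, this interval lies in $O$ and has the same measure as $S$. □

**Example.** Let $K$ be the product of two middle-third Cantor sets, which is the example in [1]. Choose a square $S$ of the construction, of side $a$, whose $a$-neighborhood lies in $O=(0,1)^2$. Let $z\in K$ be the point of $S$ corresponding to $(2/3,2/3)$. Every point of $S$ is within $\sqrt8\,a/3<a$ of $z$, while the rest of $K$ is at distance at least $a$ from $S$. Thus $\mu F(S,z)=\mu S$, and $\kappa=1$.

**Example.** Let $m\ge1$ and $q\ge3$ be integers. Let $K$ be the product of $[0,1]^m$ with the Cantor set generated by $x/q$ and $(x+q-1)/q$. Then $s=m+\ln2/\ln q$, and we take $O=(0,1)^{m+1}$. The flower $F(S,z)$ contains the image of $S$ under dilation by $2$ about $z$ in the first $m$ coordinates. Together with Theorem 3.3, this gives
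$$2^{-s}<\kappa\le2^{-m}.$$
So $2^s\kappa\to1$ as $q\to\infty$. The bound $2^{-s}$ therefore cannot be improved by a fixed factor, even among sets of non-integer dimension.

## 4 Arbitrary Measures and the Sharp Threshold

We now drop self-similarity.

**Theorem 4.1.** *Every Radon probability measure $\mu$ on $\mathbb R^d$ satisfies*
$$\limsup_{\epsilon\to0}\frac{M_\mu(\epsilon)}{\ln(1/\epsilon)}\le1.$$
*In particular, it has moderated Voronoi tessellations and is Mycielski-regular. If $\mu$ is non-atomic, then*
$$\liminf_{\epsilon\to0}\frac{M_\mu(\epsilon)}{\ln(1/\epsilon)}\ge2^{-d}.$$
*Both constants are attained by non-atomic measures, for every $d$.*

PROOF. Lemma 2.2 gives $M\,\mathbb E(W_n-M+1)_+\le CM^\gamma e^{-M}$ for $M\ge1$. The upper bound follows from Lemma 2.3, and Mycielski-regularity from Fremlin's theorem. By Section 3, the two constants are attained by the Cantor measure on a line and by Lebesgue measure on the cube.

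For the lower bound, let $A>2^d$. We shall find $c=c(A,d)>0$ such that, for every $U\in(0,1)$, there is $u\in(0,U]$ for which a Borel set of $(u,A)$-good points has measure at least $c$. Lemma 2.5 then finishes the proof.

There are two sources of good points. The first is balls whose mass grows slowly. If these are rare, we show that the mass must be spread thinly over long annuli, which provide the second.

Since $A>2^d\ge2d$, the numbers
$$\alpha=\frac14\Big(\frac1{4d}-\frac1{2A}\Big),\qquad\beta=\frac{\alpha}{32}$$
are positive. Let $N$ be a large integer, to be chosen in terms of $A$ and $d$.

Let $R(x)$ be the least $r$ with $\mu\bar B(x,r)\ge U$. This function is positive and $1$-Lipschitz, and it tends to infinity with $|x|$. Put
$$G=\{z:\mu\bar B(z,2^{-N-1}R(z))\ge A^{-N}U\}.$$
For $z\in G$, let $j\le N$ be the least nonnegative integer with $\mu\bar B(z,2^{-j-1}R(z))\ge A^{-j}U$. Then $j\ge1$. The ball of twice this radius contains the flower of this ball and has measure less than $A^{1-j}U$. So $z$ is $(A^{-j}U,A)$-good.

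If $\mu G\ge\beta$, we are done with $c=\beta/N$. Assume from now on that $\mu G<\beta$, and let $\nu$ be the restriction of $\mu$ to the complement of $G$.

A *shell* will mean a set
$$T(y,k)=\{x:2^{k+2}<|x-y|\le2^{k+3}\},\qquad k\in\mathbb Z.$$
A *run* is a sequence, possibly infinite, of consecutive shells with the same center.

**Claim 4.2.** *There is $C_1\ge1$, depending only on $d$, with the following property. Put $\theta=C_1(2^d/A)^N$. Then there is a disjoint family of shells, forming at most $C_1/U$ runs, such that each shell has $\nu$-measure at most $\theta U$ and their union has $\nu$-measure at least $1-\beta-C_1\theta$.*

PROOF. We use nested nets, as in the net-trees of [6].

Choose disjoint balls $\bar B(y_i,R(y_i))$ successively for as long as possible, each with radius at most twice the infimum still available. The set $Y$ of centers has at most $1/U$ elements. For any $x$, the first chosen ball that meets $\bar B(x,R(x))$ has radius at most $2R(x)$. Hence
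$$\operatorname{dist}(x,Y)\le3R(x).\tag{6}$$

Let $Y_k=Y$ for all sufficiently negative $k$. Thereafter, let $Y_k$ be a maximal subset of $Y_{k-1}$ with mutual distances greater than $2^k$. Every point of $Y$ is within $2^{k+1}$ of $Y_k$. For $y\in Y_k$, call $(y,k)$ *crowded* if another point of $Y_k$ is within $2^{k+6}$ of $y$, and *isolated* otherwise. Our family consists of the shells of the isolated pairs.

If $(y,k)$ is crowded, some point of $Y_k\setminus Y_{k+6}$ is within $2^{k+6}$ of $y$. A given point serves for at most six values of $k$, and for boundedly many $y$ at each value. So there are at most $C/U$ crowded pairs. The isolated pairs consequently form at most $(C+1)/U$ runs.

Suppose that $(y,k)$ is isolated and $x\in T(y,k)$. Then $y$ is the point of $Y_k$ nearest to $x$, so $\operatorname{dist}(x,Y)\ge2^k$. Suppose that $x$ also lies in the shell of an isolated pair $(y',k')$ with $k'\ge k$. If $k'\ge k+2$, then
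$$\operatorname{dist}(x,Y_{k'})\le2^{k+3}+2^{k'+1}\le2^{k'+2},$$
which is impossible. If $k'\le k+1$, then $y'\in Y_k$ and $|y-y'|<2^{k+6}$. So $y'=y$, and then $k'=k$. The family is therefore disjoint.

For any $x\notin Y$, let $k$ be the least integer with $\operatorname{dist}(x,Y_k)\le2^{k+3}$. Then $\operatorname{dist}(x,Y_{k-1})>2^{k+2}$. It follows that $x\in T(y,k)$ for some $y\in Y_k$, and that $\operatorname{dist}(x,Y)\ge2^k$.

Finally, consider the part of any shell $T(y,k)$ on which $\operatorname{dist}(x,Y)\ge2^k$. There $R\ge2^k/3$, by (6). Split this part into at most $C2^{Nd}$ Borel pieces of diameter at most $2^{k-N-1}/3$. A piece not contained in $G$ has measure less than $A^{-N}U$. So this part has $\nu$-measure at most $\theta U$, if $C_1$ is large enough. This bounds the measure of each isolated shell. It also bounds the mass outside all of them by $C_1\theta$. □

Put $v=U/(8C_1)$, and take $N$ so large that $\theta U\le v$ and $\beta+C_1\theta\le1/4$. Shorten each run to a finite one, losing $\nu$-measure at most $v$. Group its shells, from the inside out, into annuli of $\nu$-measure between $v$ and $2v$, losing at most another $v$.

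The total loss is at most $1/4$. So the annuli carry $\nu$-measure at least $1/2$, and there are at least $1/(4v)$ of them. Since $\mu G<\beta$, at least $1/(8v)$ of these annuli $D$ satisfy
$$\mu(G\cap D)\le8\beta v.\tag{7}$$

**Claim 4.3.** *Suppose that $N$ is large enough, and let $D$ be one of the annuli satisfying (7). Then $D$ contains a Borel set of measure at least $\alpha v$, each point of which is $(u,A)$-good for some positive multiple $u\le2v$ of $\alpha v$.*

PROOF. Translate so that $D=\{a<|x|\le b\}$, and put $h=\nu D\in[v,2v]$.

There are at most $2d$ unit vectors in $\mathbb R^d$ with pairwise nonpositive inner products [12]. By compactness, there is $\xi=\xi(d)\in(0,1)$ such that any $2d+1$ unit vectors include two with inner product at least $\xi$.

Turán's theorem [15] shows that a graph on $m$ vertices with no independent set of size $2d+1$ has at least $m^2/(4d)-m/2$ edges. Apply it to $m$ independent points with law $\nu|_D/h$, joining two points when their directions have inner product at least $\xi$. Taking expectations and letting $m\to\infty$, we get
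$$(\nu\times\nu)\{(x,z)\in D^2:\langle x,z\rangle\ge\xi|x||z|\}\ge\frac{h^2}{2d}.\tag{8}$$

An annulus $\{t\le|x|\le2t/\xi\}$ meets at most $q=q(d)$ shells of $D$. Its intersection with $D$ thus has $\nu$-measure at most $q\theta U$. Take $N$ so large that
$$\sigma:=8C_1q\theta+8\beta\le\alpha/2.$$
Note that $\sigma v=q\theta U+8\beta v$.

For $z$ in $D'=\{z\in D:|z|>2a/\xi\}$, define
$$S_z=\{x\in D:\ |z|/\xi\le|x|\le b/2,\ \langle x,z\rangle\ge\xi|x||z|\},$$
$$F_z=\{x:\xi|z|/2\le|x|\le b\}\subseteq D.$$
If $x\in S_z$, then
$$|x-z|^2\le|x|^2-\xi|x||z|\le(|x|-\xi|z|/2)^2.$$
Hence $F(S_z,z)\subseteq F_z$.

By (7), $\mu F_z\le\nu\{x\in D:|x|>|z|\}+\sigma v$. Therefore
$$\int_{D'}\mu F_z\,d\nu(z)\le\frac{h^2}2+\sigma h^2.$$
By symmetry, at least half of the measure in (8) comes from pairs with $|x|\ge|z|$. Among these, the pairs with $|x|<|z|/\xi$, with $|x|>b/2$, or with $z\notin D'$ account for at most $\sigma h^2$ each. So
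$$\int_{D'}\nu S_z\,d\nu(z)\ge\frac{h^2}{4d}-3\sigma h^2.$$
Combining the two estimates gives
$$\int_{D'}\big(\nu S_z-A^{-1}\mu F_z\big)\,d\nu(z)\ge(4\alpha-4\sigma)h^2\ge2\alpha h^2.$$
The integrand is at most $h$. It is therefore at least $\alpha h$ on a set of $\nu$-measure at least $\alpha h$. For $z$ in this set, the interval $(A^{-1}\mu F_z,\ \nu S_z]$ contains a positive multiple $u\le2v$ of $\alpha v$. The sets $S_z$ and $F_z$ show that $z$ is $(u,A)$-good. □

Over all the annuli, Claim 4.3 supplies points of total measure at least $\alpha/8$. At most $2/\alpha$ values of $u$ occur, and all are at most $U$. One of them serves a Borel set of measure at least $\alpha^2/16$. We may therefore take $c=\min(\beta/N,\alpha^2/16)$. □

### 4.1 Conclusion

The logarithmic order of Bass's threshold cannot be improved for any non-atomic measure on $\mathbb R^d$. For the measures he considered, the best constant is (4). It equals $2^{-s}$ only for Lebesgue measure in the affine hull, and it equals $1$ for his planar Cantor set. The lower bounds remain true if Definition 2.1 asks only that the probabilities tend to zero, since this is what fails in Lemma 2.5.

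We have not found the best value of $c_d$ for $d\ge2$. We also do not know whether $M_\mu(\epsilon)/\ln(1/\epsilon)$ converges for every non-atomic measure.
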